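# The Ericson Transition in a Two-Dimensional Hierarchical Network: One-Parameter Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the one-parameter scaling hypothesis of localization theory for chaotic cavities on the two-dimensional diamond hierarchical lattice, with arbitrary microscopic bonds of sufficiently large conductance. In all three Wigner–Dyson classes, as long as the mean conductance has stayed above a fixed constant, it determines the joint distribution of the conductance and the higher transmission moments. The error, measured on smooth observables, is at most quadratic in the mean conductance and decays as a power of the size $L$. In the symplectic class this covers all sizes. In the orthogonal and unitary classes the distribution converges, as the microscopic conductance grows, to a universal function of $L/\xi$, where $\xi$ is a crossover length. This holds on every compact range of $L/\xi$, including ranges where the expansion around the Ericson regime no longer applies.

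## I. Introduction

Chaotic scattering is observed in compound nuclei, quantum dots and microwave cavities [1–3]. When many channels are open, the resonances overlap and the Ericson regime sets in [4]. The approach to this regime was recently described by expansions in $1/\Xi$, where $\Xi=\sum_cT_c/2\pi$ and the $T_c$ are the transmission coefficients [5–7]. In the symplectic class, Köhnes and Guhr [6] found a subleading term that broadens the distribution of the scattering amplitudes.

These works treat one interaction zone with prescribed $T_c$. In an extended system the channels of a zone are supplied by its neighbors. The $T_c$ become random, $\Xi$ becomes the Thouless conductance [8], and the subleading terms accumulate from scale to scale. Does a single number still govern the transition? The one-parameter scaling hypothesis [9], formulated for entire distributions in [10], says that it does.

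The hypothesis is supported by field theory [11,12] and has been explored by real-space renormalization [10,13]. Rigorous scaling limits exist for quasi-one-dimensional wires [14]. Localization is known for the hierarchical Anderson model [15], and pure point spectrum has been announced for the two-dimensional Anderson model with uniform potentials [16]. Neither result concerns universality of the conductance distribution. The closest mathematical precedent we know is Clark's scaling limit for directed polymers on the diamond lattice [17], where the recursion acts on one real random variable. Here it acts on random spectra with unboundedly many channels.

We have two objectives. First, we show that the mean conductance is the only parameter that survives renormalization. Second, for $\beta=1,2$ we construct the scaling limit and its exact scaling function.

We begin with the framework. A *spectrum* $T$ is a finite family of numbers in $[0,1]$, with zeros disregarded. We put $p_j=\sum_cT_c^j$ and call $g=p_1$ the conductance. For $\beta=4$ a channel is a Kramers pair, degenerate eigenvalues are counted once, and diagonal matrices are scalar on each pair. Let $d=2$ for $\beta=4$ and $d=1$ otherwise. We write $\operatorname{tr}=\operatorname{Tr}/d$ and $\kappa=2/\beta-1$.

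A *junction* connects two spectra $T^a,T^b$ through a cavity. Let $T=\operatorname{diag}(T^a,T^b)$ have $M$ channels, let $a,b$ project onto the two sides, and put $R=(1-T)^{1/2}$. With $U$ drawn from the circular ensemble of index $\beta$, the scattering matrix is

$$S=Y-R,\qquad Y=T^{1/2}XT^{1/2},\qquad X=(U^{-1}-R)^{-1}.\tag{1}$$

The output $T'$ is the spectrum of $t^*t$, where $t=bSa$, and $g'$ is its conductance. We use

$$G=g_a+g_b=2\pi\Xi,\qquad x=g_b/G,\qquad y=g_a/G,\qquad H=g_ag_b/G .$$

The law of $S$ is the Poisson kernel, which describes the Heidelberg model at a fixed energy [18]. Substituting $U=(\mathcal C+i)(\mathcal C-i)^{-1}$ gives

$$S=\frac{K+i}{K-i},\qquad K=w^{1/2}\mathcal Cw^{1/2},\qquad w=\frac{1-R}{1+R},\qquad T/4\le w\le T.\tag{2}$$

The real, complex or quaternion Hermitian matrix $\mathcal C$ is Lorentzian: its density is proportional to $\det(1+\mathcal C^2)^{-(\beta M+2-\beta)/2}$. Its principal submatrices are Lorentzian of their own size [18]. Hence closed channels are irrelevant, and the law of $T'$ is continuous in the inputs.

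The *network* of generation $0$ is a bond with any deterministic spectrum. Generation $n+1$ consists of two parallel branches. Each branch joins two copies of generation $n$ through a cavity, and all copies and cavities are independent. This is the diamond lattice [19], with length $L=2^n$ and $L^2$ bonds. The cavities absorb the unitary factors in the polar decompositions of the copies [2]. The law $\mu_n$ of the spectrum therefore obeys an exact recursion:

$$\mu_{n+1}=\mathcal R\mu_n=\text{law of }T'\cup T'',$$

where $T',T''$ are the outputs of two junctions with independent inputs of law $\mu_n$. Let $\gamma_n=\mu_n(g)$ be the mean conductance. An *observable* is a $C^3$ function of finitely many $p_j$ whose derivatives of orders one to three are bounded.

**Theorem 1.** *For each $\beta\in\{1,2,4\}$ there are $\gamma_*,\vartheta>0$ and laws $\mathsf P_\gamma$, $\gamma\ge\gamma_*$, of the sequence $(p_j)$ with the following property. For every bond, every $n$ with $\gamma_0,\dots,\gamma_n\ge\gamma_*$, and every observable $\varphi$,*

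$$|\mu_n(\varphi)-\mathsf P_{\gamma_n}(\varphi)|\le C_\varphi\,\gamma_n^2\,L^{-\vartheta}.$$

*If $\beta=4$ and $\gamma_0\ge2\gamma_*$, the hypothesis holds for all $n$, and $\gamma_n=\gamma_0+n/6+O(\log(n+2))$.*

**Theorem 2.** *For $\beta\in\{1,2\}$ there is a weakly continuous family of laws $\mathsf Q_s$, $s>0$, with the following property. Every bond with $\gamma_0\ge\gamma_*$ has a length $\xi$ such that, for each compact $I\subset(0,\infty)$ and each observable $\varphi$,*

$$|\mu_n(\varphi)-\mathsf Q_{L/\xi}(\varphi)|\le C_{\varphi,I}\,\xi^{-\vartheta}\qquad\text{whenever }L/\xi\in I .$$

*The mean $\gamma(s)=\mathsf Q_s(g)$ is a decreasing bijection of $(0,1]$ onto $[\gamma_*,\infty)$. For $s\le1$ we have $\mathsf Q_s=\mathsf P_{\gamma(s)}$ and $\gamma(2s)=F(\gamma(s))$, where*

$$\begin{aligned}\beta=1:&\quad F(\gamma)=\gamma-\tfrac13+O(\gamma^{-1}),&\log_2\xi&=3\gamma_0+O(\log\gamma_0),\\ \beta=2:&\quad F(\gamma)=\gamma-\tfrac1{9\gamma}+O(\gamma^{-2}),&\log_2\xi&=\tfrac92\gamma_0^2+O(\gamma_0).\end{aligned}$$

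No constant depends on the bond or on its number of channels.

Asymptotic expansions alone do not give Theorem 2, because their remainders do not vanish at fixed $L/\xi$. We need a contraction, and we find it by viewing observables as functions of the reflection matrix. In the Ericson regime a balanced junction halves each derivative with respect to the trace norm. Since there are four inputs, second derivatives are marginal and third derivatives contract by $4/8$. The only invariant quadratic function, up to constants, is the conductance.

Working with third derivatives follows the contraction method for Zolotarev metrics [20], and our loop equation is a weighted form of the Schwinger–Dyson equation [21]. The coefficients in (10) and (12) are known from [22], and (16) is Nazarov's circuit rule [23]. We derive them because we need errors uniform in $M$ and in all $T_c$.

## II. Ericson regime of a single junction

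Constants never depend on $M$ or on the $T_c$, which we take to be positive. For a random quantity, $O(\cdot)$ means a bound in every $L^q$ unless stated otherwise. We write $A\simeq B$ for $A-B=O(1)$.

Let $A^\vee=A^T$ for $\beta=1$ and $A^\vee=\sigma_yA^T\sigma_y$ for $\beta=4$. For $\beta=2$, terms containing $\vee$ are omitted. The derivations

$$\partial_kU=kU+Uk^\vee,\qquad\partial_kU^*=-U^*k-k^\vee U^*$$

are complexified symmetries of the ensemble. For a matrix function $V$, put $\operatorname{div}V=d^{-2}\sum_{ij}\partial_{E_{ij}}V_{ij}$, where the $E_{ij}$ are matrix units. Then

$$\mathbb E[\chi\operatorname{div}V]=-d^{-2}\,\mathbb E[\partial_V\chi].\tag{3}$$

A term $AkB$ of $\partial_kV$ contributes $\operatorname{tr}A\operatorname{tr}B$ to the divergence. A term $Ak^\vee B$ contributes $\kappa\operatorname{tr}AB^\vee$.

We have $\partial_kX=(1+XR)kX+Xk^\vee(1+RX)$. Put $Z=T+YR=SY^*$ and $\delta_k=\partial_{T^{1/2}kT^{1/2}}$, so that

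$$\delta_kY=ZkY+Yk^\vee Z^\vee,\qquad\delta_kY^*=-Y^*kZ^*-Z^{\vee*}k^\vee Y^*.$$

Equation (3) and the two rules also hold for $\delta$ and its divergence $\operatorname{Div}$. Unitarity gives

$$X^*TX=1+RX+X^*R,\qquad XTX^*=1+XR+RX^*.\tag{4}$$

Consequently $\mathcal N=\operatorname{Re}\operatorname{tr}Z=\frac12(G+\operatorname{tr}YY^*)$ is at least $G/2$. Invariance under $U\to e^{i\theta}U$ gives $\mathbb E\mathcal N=G$.

If $\operatorname{div}V=\eta\operatorname{tr}Z+\varepsilon$, the real part of (3) with $\chi=\bar\eta|\eta|^{2q-2}$ yields

$$\mathbb E\,\mathcal N|\eta|^{2q}\le\mathbb E|\varepsilon||\eta|^{2q-1}+q\,\mathbb E\big(|\partial_V\eta|+|\partial_V\bar\eta|\big)|\eta|^{2q-2}.\tag{5}$$

A *word* is a product of letters $Y,Y^*$ and real diagonal contractions $h$. Its length is the number of letters. Put $\langle h\rangle=\operatorname{tr}(Th)/G$.

**Lemma 1.** *Let $G\ge1$ and let $W$ be a word of fixed positive length. Then $\operatorname{tr}W\simeq\mathbb E\operatorname{tr}W=O(G)$. If $W$ begins with $Y$, then*

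$$\sum_{W=W_1YW_2}\operatorname{tr}(W_1Z)\operatorname{tr}(YW_2)-\sum_{W=W_1Y^*W_2}\operatorname{tr}(W_1Y^*)\operatorname{tr}(Z^*W_2)=O(G).\tag{6}$$

*For every $G>0$ we have $g'\simeq H$.*

*Proof.* We have $\|Y\|,\|Z\|\le2$ and $\operatorname{tr}ZZ^*=\operatorname{tr}YY^*\le2\mathcal N$. A trace with at least two such factors is therefore bounded by $C\mathcal N$. This covers all $\kappa$ terms and all derivatives $\delta_W\operatorname{tr}W'$.

For $W=Yh$ and $\eta=\operatorname{tr}W$, apply (5) and Hölder's inequality under the probability measure $(\mathcal N/G)\,d\mathbb P$. Since $\mathcal N/G\ge1/2$, we get $\operatorname{tr}Yh\simeq0$ for every $G>0$. In particular $\operatorname{tr}Z\simeq G$.

We proceed by induction on the length. By cyclicity and conjugation, we may assume that $W$ begins with $Y$. The left side of (6) is $\operatorname{Div}W+O(G)$, and its first term is $\operatorname{tr}Z\operatorname{tr}W$. All other terms involve only shorter words, except the one from the last letter. If that letter is $Y$, the term contains a factor $\operatorname{tr}Yh$ and is $O(G)$. If it is $Y^*$, the identity $Y^*Y=T+RY+Y^*R$ shortens the word.

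Thus $\operatorname{Div}W=(\operatorname{tr}W-m)\operatorname{tr}Z+O(G)$ with a deterministic $m=O(G)$. Using (5) as before gives $\operatorname{tr}W\simeq m$, and (6) follows.

Words in $Y$ alone have mean zero, so (6) gives

$$\operatorname{tr}Yh_1Y^*h_2\simeq G\langle h_1\rangle\langle h_2\rangle,\qquad\operatorname{tr}Yh_1Y^*h_2Yh_3\simeq G\langle h_1\rangle\langle h_2\rangle\langle Rh_3\rangle.\tag{7}$$

Hence $g'=\operatorname{tr}YaY^*b\simeq H$ for $G\ge1$. For $G<1$, use $g'\le\operatorname{tr}YY^*\simeq G$. ∎

**Lemma 2.** *There is an integer $\ell_0$ such that the following bounds hold in $L^6$ for deterministic unit vectors $u,v$. They also hold with $X$ and $X^*$ interchanged.*

*(a) If $G\ge\ell_0$, then $v^*Xu=O(G^{-1/2})$ and $v^*X^*TbXu=x\,v^*u+O(G^{-1/2})$. Moreover, if $\chi(S)$ is $C^1$ with Lipschitz constant $\operatorname{Lip}\chi$ for the trace norm, then*

$$|\mathbb E[\chi\,v^*Xu]|\le C(\sup|\chi|+\operatorname{Lip}\chi)/G.\tag{8}$$

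*(b) Suppose that $u,v$ lie on side $a$, and that $\tau\in(0,1]$ satisfies $\sum_{c\in b}\min(1,w_c/\tau)\ge\ell_0$. Then $v^*Xu$ and $|T^{1/2}Xu|^2$ are $O(1/\tau)$.*

*Proof.* (a) Call $v^*Xu$ with $|u|,|v|\le1$ an entry. Let $m<\infty$ be the supremum of the $L^{12}$ norms of all entries. For $V=d\,TXuv^*$ and $\eta=v^*Xu$,

$$\operatorname{div}V=\eta\operatorname{tr}Z+\kappa\,v^*XT(1+RX)u .$$

The terms without $\vee$ in $\partial_V\eta$ and $\partial_V\bar\eta$ are

$$d\,\eta\,v^*(1+XR)TXu\qquad\text{and}\qquad-d\,|T^{1/2}Xu|^2\,v^*(1+RX^*)v .$$

The other terms have the same structure, since $(uv^*)^\vee$ has rank one. By (4) and Cauchy–Schwarz, the $\kappa$ term is bounded by a linear polynomial in moduli of entries, and the derivatives by a quadratic one. So (5) gives $Gm^2\le C(1+m)^2$. For large $G$ this forces $m\le CG^{-1/2}$.

The matrix $\partial_VS$ has rank at most two and norm $O(1)$. Since $\operatorname{tr}Z\simeq G$, equation (3) gives (8).

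Next put $\psi=T^{1/2}Xu$, so that $|\psi|^2=1+O(G^{-1/2})$. For $W=d\,\psi\psi^*b$ and $\eta=\psi^*b\psi-x$,

$$\operatorname{Div}W=\psi^*b\psi\operatorname{tr}Z-|\psi|^2\operatorname{tr}Z^*b+O(1)=\eta\operatorname{tr}Z+O(G^{1/2}).$$

Also $|\delta_W\eta|\le C(1+|\psi|^4)$. Thus (5) gives $\eta=O(G^{-1/2})$, and polarization finishes (a).

(b) The function $\phi=u^*(1+2RX)u$ is holomorphic in the variables $w_c$, $c\in b$, on the right half-plane. By unitarity, $\operatorname{Re}\phi=u^*X^*(1-R^*R)Xu\ge0$.

Put $w_c^0=\min(1,w_c/\tau)$. Choose $\theta_c\in[0,1]$ so that $w_c(z)=w_c^0z^{\theta_c}$ equals $w_c$ at $z=\tau$. The Schwarz–Pick lemma gives $|\phi(\tau)|\le|\phi(1)|/\tau$, and (a) applies at $z=1$. This bounds $|T^{1/2}Xu|^2$ and, by polarization, $v^*RXu$. Finally, $v^*Xu=v^*TXu+(Rv)^*RXu$.

The statements for $X^*$ follow by conjugation and the symmetry $U\to U^T$. ∎

Part (b) will be used on the rare event that a junction is outside the Ericson regime. To control $\tau$ there, we use the elementary symmetric polynomial $e_\ell$. Fix $\alpha=1/10$ and $\ell=\ell_0+60$, and from now on take $\tau$ maximal.

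If $\tau<1$, at most $\ell_0$ of the $w_c$ on side $b$ exceed $\tau$, and the others sum to at most $\ell_0\tau$. Hence $e_\ell(T^b)\le C\tau^{60}$, and in all cases

$$\tau^{-6}\le1+C\,e_\ell(T^b)^{-\alpha}.\tag{9}$$

Also $(j+1)e_{j+1}\ge(g-j)e_j$, so $e_\ell\ge1$ whenever $g\ge\ell$.

**Lemma 3.** *For every junction, $\mathbb E\,e_\ell(T')^{-\alpha}\le C(1+G)^C\big(e_\ell(T^a)e_\ell(T^b)\big)^{-\alpha}$.*

*Proof.* By (2), $[K,a]=\frac i2(K-i)[S,a](K-i)$. The nonzero squared singular values of the two commutators are the eigenvalues of $K_{ab}K_{ba}$ and the numbers $T'_c$, each repeated $2d$ times. Take Hilbert–Schmidt norms of the exterior powers of order $2d\ell$, and use the log-concavity of $j\mapsto e_j$. This gives

$$e_\ell(K_{ab}K_{ba})\le C\,\Pi^2e_\ell(T'),\qquad\Pi=\|\wedge^{2d\ell}(K-i)\|.$$

By Cauchy–Binet, the left side equals $\sum_{I,J}w_Iw_J\det(\mathcal C_{IJ}\mathcal C_{JI})$. Here $I,J$ run over sets of $\ell$ channels on the two sides, and $w_I=\prod_{c\in I}w_c$. For $\beta=4$ the determinant is Moore's.

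All these determinants have the same law, which is fixed by a Lorentzian matrix of size $2\ell$. Their moment of order $-2\alpha$ is finite. Indeed, the Lorentzian density varies by a bounded factor on unit cubes. The determinant is the product of the squared distances of the columns from the spans of their predecessors, and $4\alpha<1$, so its integral to the power $-2\alpha$ over a unit cube is uniformly bounded. Jensen's inequality now gives

$$\mathbb E\,e_\ell(K_{ab}K_{ba})^{-2\alpha}\le C\big(e_\ell(T^a)e_\ell(T^b)\big)^{-2\alpha}.$$

To bound $\Pi$, let $V_1,V_2$ be independent standard Gaussian $M\times2\ell$ matrices over the field of $\mathcal C$. Given $K$, with probability bounded below, the singular values satisfy $s_j(V_1^*KV_2)\ge s_j(K)$ for all $j\le2\ell$. To see this, project onto the leading singular vectors, first for $V_2$ and then for $V_1$.

On the other hand, $s_j(V_1^*KV_2)\le\varrho\,s_j(\tilde{\mathcal C})$. Here $\varrho=\|w^{1/2}V_1\|\|w^{1/2}V_2\|=O(G)$, and $\tilde{\mathcal C}$ is the compression of $\mathcal C$ to the span of the columns of the $w^{1/2}V_i$. Given $V_1,V_2$, it is Lorentzian of size at most $4\ell$. Since $2\alpha d<1/2$, we have $\mathbb E\det(1+\tilde{\mathcal C}^2)^{2\alpha d}<\infty$. Therefore $\mathbb E\,\Pi^{4\alpha}\le C(1+G)^C$, and Cauchy–Schwarz completes the proof. ∎

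## III. Corrections of higher order

We encode the moments of a spectrum in the formal series

$$J(\theta)=\sum_c\frac{T_c\sin\theta\cos\theta}{1-T_c\sin^2\theta}=g\theta+\sum_{j\ge1}J_j\theta^{2j+1}.$$

It is additive under unions, and $|J_j|\le C_jg$. Let $m_j=\int_0^\infty\cosh^{-2j}\!z\,dz$ be the moments of Dorokhov's density [24], so that $m_1=1$, $m_2=2/3$ and $m_3=8/15$. This density has $J(\theta)=\theta$. Hence $p_{j+1}-m_{j+1}g$ is a linear combination of $J_1,\dots,J_j$.

**Lemma 4.** *Let $f=xa-yb$. For $G\ge1$,*

$$\mathbb Eg'=H-\kappa\langle Tf^2\rangle+O(G^{-1}),\tag{10}$$

$$\mathbb Eg'=H-\big(\langle TR^2f^2\rangle+\langle R^2f\rangle^2\big)/G+O(G^{-2})\qquad(\beta=2),\tag{11}$$

$$\operatorname{Var}g'=\tfrac2\beta\big(\langle Tf^2\rangle^2+2\langle TR^2f^4\rangle+2\langle R^2f^2\rangle^2\big)+O(G^{-1}).\tag{12}$$

*For all $G>0$ and $j\ge1$,*

$$|J_j'|\le\tfrac15\big(|J_j^a|+|J_j^b|\big)+C_j\Big(|g_a-g_b|+\sum_{1\le i<j}(|J_i^a|+|J_i^b|)\Big)+O(1).\tag{13}$$

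*Proof.* Put $\Omega=YfY^*$, $\omega=\operatorname{tr}\Omega f$ and $\zeta_h=\operatorname{tr}hRY$. We have $\langle f\rangle=0$, and (4) gives the exact identity

$$g'=H+\zeta_{f^2}+\bar\zeta_{f^2}-\omega .$$

Let $W$ be diagonal or a word in $Y$ alone. Since $\operatorname{tr}\Omega\simeq0$, equation (6) gives first $\operatorname{tr}\Omega W\simeq0$, and then

$$G\operatorname{tr}\Omega h\Omega W=\operatorname{tr}(\Omega h\Omega)\operatorname{tr}(Z^*W)+O(G).$$

Equation (4) gives $\operatorname{tr}\Omega^2\simeq G\langle Tf^2\rangle$. Together with (7), this shows

$$\operatorname{tr}\Omega h_1\Omega h_2\simeq G\langle h_1\rangle\langle h_2\rangle\langle Tf^2\rangle,\qquad\operatorname{tr}\Omega h_1\Omega fYh_2\simeq0.\tag{14}$$

Now compute

$$\begin{aligned}\operatorname{Div}(\Omega f)&=(G+\zeta_1)\omega-(\zeta_f+\bar\zeta_f)\bar\zeta_f+\kappa\big[\operatorname{tr}\Omega fZ-\operatorname{tr}Yf(T+Y^*R)fY^*\big]\\&\simeq G\big(\omega-\kappa\langle Tf^2\rangle\big).\end{aligned}$$

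Its mean vanishes, which proves (10).

Also $\operatorname{Div}(Yh)\simeq G\operatorname{tr}Yh$. We use these two divergences in (3), with $\chi$ equal to $\operatorname{tr}Yh$, its conjugate, or $\omega-\mathbb E\omega$. For such $\chi$, the terms of $\delta_k\chi$ with and without $\vee$ coincide. Together with $d^{-2}$ this produces a factor $2/\beta$. By (7) and (14), up to $O(1/G)$,

$$\begin{aligned}\mathbb E|\operatorname{tr}Yh|^2&=\tfrac2{\beta G}\,\mathbb E\operatorname{tr}Y^*YhZ^*h=\tfrac2\beta\big(\langle Th^2\rangle+\langle Rh\rangle^2\big),\\ \mathbb E\,\omega\operatorname{tr}Yh&=-\tfrac2{\beta G}\,\mathbb E\operatorname{tr}Z\Omega fYh=0,\\ \operatorname{Var}\omega&=\tfrac2{\beta G}\,\mathbb E\big[\operatorname{tr}\Omega^2fZ^*f-\operatorname{tr}Z\Omega f\Omega f\big]=\tfrac2\beta\langle Tf^2\rangle^2.\end{aligned}$$

This proves (12). For $\beta=2$ we have exactly $G\,\mathbb E\omega=\mathbb E|\zeta_f|^2-\mathbb E\zeta_1\omega$, which gives (11).

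For (13) we may assume $G\ge1$ and $x,y\ge1/3$. Otherwise $|J'_j|\le C_jg'$ already suffices. With a formal variable $s$, define

$$N=(1-sYaY^*b)^{-1},\qquad B=NY,\qquad A=BaY^*,\qquad A'=Y^*bB,$$

and $\hat Z=NZ=T+sAbT+BR$. Apart from $\vee$ terms,

$$\delta_kA=\hat ZkA-Ak\hat Z^*,\qquad\delta_kB=\hat ZkB-sAk(TbB+RA').$$

Let a bar denote the diagonal matrix of channel averages, and put $u=\mathbb E\operatorname{tr}A/\mathbb E\operatorname{tr}\hat Z$. The averages are real by the symmetry $U\to\bar U$. The series $u$ has bounded coefficients and constant term $y$.

Apply (6) to $Ah$ and $Bh$. Transposition with the sides interchanged exchanges $A$ and $A'$, and yields a second series $v$. We obtain

$$\begin{aligned}\bar A&=u(T+sbT\bar A+R\bar B),&\bar B&=su(bT\bar B+R\bar A'),\\ \bar A'&=v(T+saT\bar A'+R\bar B),&\bar B&=sv(aT\bar B+R\bar A).\end{aligned}\tag{15}$$

Since (6) is uniform in $h$, each coefficient of these equations holds up to $O(1)$ in trace norm. On side $a$ they give $\bar A'=vT/\Delta$, where $\Delta=1-suv-sv(1-u)T$. Symmetrically, they give $\bar A$ on side $b$.

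We have $\operatorname{tr}bA=\operatorname{tr}aA'=\sum_{j\ge0}s^jp'_{j+1}$. By (4), $\operatorname{tr}\bar A=\operatorname{tr}a(T+sT\bar A'+2R\bar B)$. Subtract $\operatorname{tr}\bar A=\operatorname{tr}a(\bar A+\bar A')$ and insert (15). The result is

$$(1-u-v+suv)\operatorname{tr}(aT/\Delta)=O(1).$$

After changing $v$ by $O(1/G)$, we may therefore assume $u+v=1+suv$.

Put $s=\sin^2\theta$, $\tan\theta_a=(1-u)\tan\theta$ and $\tan\theta_b=(1-v)\tan\theta$. Substitution gives $\theta_a+\theta_b=\theta$ and, coefficientwise,

$$J'(\theta)\simeq J^a(\theta_a)\simeq J^b(\theta_b).\tag{16}$$

In the combination $xJ^a(\theta_a)+yJ^b(\theta_b)$, the terms containing $g_a,g_b$ add up to $H\theta$. Since $\theta_a=x\theta+\dots$ and $\theta_b=y\theta+\dots$, the coefficient $J'_j$ equals $x^{2j+2}J^a_j+y^{2j+2}J^b_j$, up to $O(1)$ and bounded multiples of lower $J_i$. As $(2/3)^4<1/5$, this proves (13). ∎

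Call generation $n$ *admissible* if $\gamma_0,\dots,\gamma_n\ge\gamma_{\min}$, where $\gamma_{\min}$ is a large constant. Let $V_n$ be the variance of its conductance, and put $\varepsilon_n=0.95^n+1/\gamma_n$.

**Lemma 5.** *In an admissible generation, $g\simeq\gamma_n$, $J_j=O(\gamma_n\varepsilon_n)$ and $\mathbb E\,e_\ell^{-\alpha}\le2$. Moreover $V_n=14/(45\beta)+O(\varepsilon_n)$, and*

$$\gamma_{n+1}=\gamma_n-\tfrac\kappa3+O(\varepsilon_n),\qquad\gamma_{n+1}^2=\gamma_n^2-\tfrac29+O(\varepsilon_n)\quad\text{if }\beta=2.\tag{17}$$

*The constants do not depend on $\gamma_{\min}$.*

*Proof.* Write $\gamma=\gamma_n$, $u=g_a-\gamma$ and $v=g_b-\gamma$. Then

$$H-\frac\gamma2=\frac{u+v}4-\frac{(u-v)^2}{4G},\qquad\Big|H-\frac\gamma2\Big|\le\frac{\max(|u|,|v|)}2,\qquad\frac{(u-v)^2}G\le\frac{2(u^2+v^2)}\gamma .$$

The second relation uses $H\ge\min(g_a,g_b)/2$. For the third, distinguish $G\ge\gamma$ from $G<\gamma$.

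Let $\sigma_q=\|u\|_q$. When $\sigma_4/\gamma$ is small, $H-\mathbb EH$ has $L^4$ norm at most $(8^{-1/4}+o(1))\sigma_4$ and $L^2$ norm at most $(8^{-1/2}+o(1))\sigma_4$. The sum of two independent copies then has fourth moment at most $(11/32+o(1))\sigma_4^4$. By Lemma 1, the next value of $\sigma_4$ is at most $\frac45\sigma_4+C$. Since $\sigma_4$ starts at zero, it stays bounded, and $|\gamma_{n+1}-\gamma_n|\le C$.

For integers $q\ge5$, the binomial formula bounds the next value of $\sigma_q$ by $2^{2/q-1}\sigma_q+C_q(1+\sigma_{q-1})$. Thus $g\simeq\gamma_n$. Induction on $j$ in (13) gives $J_j=O(1+0.9^n\gamma_0)$. This is $O(\gamma_n\varepsilon_n)$, because $\gamma_0\le\gamma_n+Cn$.

Up to $O(\varepsilon_n)$, we may now evaluate the brackets in (10)–(12) with $x=y=1/2$ and Dorokhov's moments. The event $G<\gamma$ is negligible. This gives the first relation in (17) and

$$V_{n+1}=\frac{V_n}4+\frac7{30\beta}+O(\varepsilon_n),\qquad\gamma_{n+1}=\gamma_n-\frac{V_n/2+1/30+O(\varepsilon_n)}{\gamma_n}\quad\text{if }\beta=2 .$$

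The value of $V_n$ and the second relation in (17) follow.

Finally let $\mathfrak m_n=\mu_n(e_\ell^{-\alpha})$, so that $\mathfrak m_0\le1$. Since $e_\ell\ge1$ for $g\ge\ell$, Lemma 3 gives, in any generation,

$$\mathfrak m_{n+1}\le\mathbb E\,e_\ell(T')^{-\alpha}\le C\big(\mu_n((1+g)^C)+\mathfrak m_n\big)^2.\tag{18}$$

Also $e_\ell(T'\cup T'')^2\ge e_\ell(T')e_\ell(T'')$. Cauchy–Schwarz and independence give

$$\mathfrak m_{n+1}\le1+C\,\mu_{n+1}(g<\ell)^{1/2}\,(\gamma_n^C+\mathfrak m_n)^2 .$$

The probability decays faster than any power of $\gamma_n$. Hence the bound $\mathfrak m_n\le2$ propagates. ∎

## IV. Derivation of one-parameter scaling

A reflection matrix $r$ is a complex contraction, with $r=r^\vee$ if $\beta\ne2$. Its spectrum is that of $1-r^*r$. The symmetries are $r\to VrV^\vee$, or $r\to VrV'$ for $\beta=2$, with $V,V'$ unitary. The images of a channel projector under the symmetries are called *elementary*. By the singular value decomposition of each class, every matrix $E$ of the class is a positive combination of elementary ones with total weight $\operatorname{tr}|E|$.

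Consider real functions $\varphi$ of the spectrum that are $C^3$ in $r$ on the closed unit ball of every dimension. Let $|\nabla^k\varphi|(T)$ be the norm of the $k$-th derivative with respect to $\operatorname{tr}|E|$, maximized over all $r$ with spectrum $T$. It suffices to test elementary directions. Put

$$[\varphi]_k=\sup_T|\nabla^k\varphi|(T),\qquad\|\varphi\|_\gamma=[\varphi]_2+\gamma[\varphi]_3,\qquad\varphi^+(T)=\varphi(T\cup\{1\})-\varphi(T).$$

Let $\mathcal F$ be the class with $[\varphi]_2+[\varphi]_3<\infty$. It contains all observables. For $g=\operatorname{tr}(1-r^*r)$ we have $[g]_2=2$, $[g]_3=0$ and $g^+=1$.

**Lemma 6.** *For $\varphi\in\mathcal F$ we have $|\partial\varphi/\partial T_c|\le[\varphi]_2/2$ and $[\varphi]_1\le[\varphi]_2$. For $k=1,2$ we have $[\varphi^+]_k\le[\varphi]_{k+1}$. Moreover*

$$\nabla^2\varphi=\varphi^+\,\nabla^2g+O([\varphi]_3).\tag{19}$$

*Proof.* Take $r$ real and diagonal, and let $\pi_c$ project onto channel $c$. Adding $is\pi_c$ lowers $T_c$ by $s^2$, so

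$$\partial\varphi/\partial T_c=-\tfrac12\nabla^2\varphi[i\pi_c,i\pi_c].$$

By symmetry the gradient is diagonal, with entries $-2r_c\,\partial\varphi/\partial T_c$. This proves the first two bounds. The third follows from $\varphi^+(r)=\varphi(r\oplus0)-\varphi(r\oplus1)$.

For (19), fix elementary $E_1,E_2$ and append a new channel. After a symmetry, $E_1$, $E_2$ and the new channel lie in a block of at most three channels. Let $r_0$ be the matrix obtained by setting the rows and columns of this block to zero. Its distance from $r\oplus\rho$ is at most $6$ for all $\rho\in[0,1]$.

On the block, $\nabla^2\varphi(r_0)$ is invariant under the symmetries of the block. These act irreducibly and include all phases, so the form equals $c\,\nabla^2g$ for some number $c$. It follows that

$$\nabla^2\varphi(r)[E_1,E_2]=c\,\nabla^2g[E_1,E_2]+O([\varphi]_3),\qquad\partial\varphi/\partial T_{\rm new}=c+O([\varphi]_3).$$

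Integrating the second relation over $T_{\rm new}\in[0,1]$ gives $\varphi^+=c+O([\varphi]_3)$. ∎

Let $P_\lambda(T,\cdot)$ be the law of the next generation when one input is $T$ and the other three are independent with law $\lambda$. The map $\mathcal R$ is quartic, and its four inputs are equivalent. Therefore

$$\mathcal R\mu-\mathcal R\nu=4(\mu-\nu)P,\qquad P=\int_0^1P_{s\mu+(1-s)\nu}\,ds.\tag{20}$$

Below, $\mu$ and $\nu$ are laws of networks. We say that $P$ is *at level $\gamma$* if both are admissible and their means lie within $\gamma/4$ of $\gamma$. The symbol $o(1)$ then refers to the limit in which $\gamma$ and both generation numbers tend to infinity, while the ratios of both means to $\gamma$ tend to one. It is uniform in $T$ and $\varphi$.

**Lemma 7.** *If $\mu(e_\ell^{-\alpha})+\nu(e_\ell^{-\alpha})$ is finite, then $P$ maps $\mathcal F$ to itself, with a bound for the seminorm $[\cdot]_2+[\cdot]_3$ that depends only on this sum. If $P$ is at level $\gamma$, then for every spectrum $T$, with $z=g(T)/\gamma$,*

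$$\begin{aligned}|\nabla^2P\varphi|&\le(1+z)^{-2}P|\nabla^2\varphi|+o(1)[\varphi]_2,\\ |\nabla^3P\varphi|&\le(1+z)^{-3}P|\nabla^3\varphi|+o(1)[\varphi]_3+C[\varphi]_2/\gamma .\end{aligned}\tag{21}$$

*Proof.* Place the distinguished input $r$ on side $a$. The reflection matrix of its branch, seen from side $b$, is

$$r'=-R_b+(T^b)^{1/2}X_{bb}(T^b)^{1/2},\qquad X=(U^{-1}-r\oplus R_b)^{-1}.$$

Then $P\varphi(r)=\mathbb E\varphi(r'\oplus r'')$, where $r''$ belongs to the other branch. We condition on $T^b$ and $r''$. By symmetry it suffices to differentiate at diagonal $r$.

Put $A=(T^b)^{1/2}X_{ba}$ and $B=X_{ab}(T^b)^{1/2}$. The derivatives of $r'$ in elementary directions are

$$r'_1=AE_1B,\qquad r'_{12}=\sum_{\rm perm}AE_1XE_2B,\qquad r'_{123}=\sum_{\rm perm}AE_1XE_2XE_3B .$$

The second derivative of $\varphi(r'\oplus r'')$ is $\nabla^2\varphi[r'_1,r'_2]+\nabla\varphi[r'_{12}]$. The third is

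$$\nabla^3\varphi[r'_1,r'_2,r'_3]+\sum_{\rm cyclic}\nabla^2\varphi[r'_{12},r'_3]+\nabla\varphi[r'_{123}].\tag{22}$$

By Lemma 2(b), derivatives of orders one and two have $L^2$ norm at most $C\tau^{-3}[\varphi]_2$. The third has norm at most $C\tau^{-3}([\varphi]_2+[\varphi]_3)$. These bounds are uniform in $r$. With (9), they justify differentiation under the average and, by uniform integrability, continuity up to the boundary. This proves the first assertion.

At level $\gamma$, Lemma 5 and (9) give $\mathbb E[\tau^{-3};\,g_b<\gamma/2]\le C\gamma^{-2}$. So we may assume $G\ge g_b\ge\gamma/2$. An elementary matrix is a sum of $d$ terms $uv^*$ with unit vectors $u,v$. Lemma 2(a) therefore gives, in $L^6$, $L^3$ and $L^2$ respectively,

$$\operatorname{tr}|r'_1|\le x+O(G^{-1/2}),\qquad\operatorname{tr}|r'_{12}|=O(G^{-1/2}),\qquad\operatorname{tr}|r'_{123}|=O(G^{-1}).$$

Also $|x-(1+z)^{-1}|\le|g_b-\gamma|/\gamma$. These estimates prove the first line of (21), and they handle the first and last terms of (22).

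In the middle term of (22) we must gain a further factor $G^{-1/2}$. By (19), we may replace $\nabla^2\varphi$ by $\varphi^+\nabla^2g$ at a cost $o(1)[\varphi]_3$. By Lemma 2(a),

$$\begin{aligned}\nabla^2g[AE_1XE_2B,\,AE_3B]&=-2\operatorname{Re}\operatorname{tr}E_3^*A^*AE_1XE_2BB^*\\&=-2x^2\operatorname{Re}\operatorname{tr}E_3^*E_1XE_2+O(G^{-1})\end{aligned}$$

in $L^2$. The last trace is a bounded combination of entries of $X$. Both $\sup|\varphi^+|$ and $[\varphi^+]_1$ are at most $[\varphi]_2$. Equation (8), with $\chi=\varphi^+(r'\oplus r'')$, thus bounds the average by $C[\varphi]_2/G$. ∎

Let $T^\circ=\{\cosh^{-2}(c/\gamma):c\in\mathbb N,\ 1\le c\le\gamma^2\}$. Its moments are $p_j=\gamma m_j+O(1)$.

**Lemma 8.** *There is a constant $C$ such that, for every $\delta>0$, some $k$ has the following property. If $Q=4^kP_1\cdots P_k$ with all kernels at level $\gamma$, then*

$$\|Q\varphi\|_\gamma\le(C+o(1))\|\varphi\|_\gamma,\qquad\big\|Q\big(\varphi-\varphi^+(T^\circ)\,g\big)\big\|_\gamma\le(\delta+o(1))\|\varphi\|_\gamma,$$

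*and $(Qg)^+(T^\circ)=1+o(1)$.*

*Proof.* Keep $k$ fixed, and let $Q_j$ be the product of the last $j$ factors $4P_i$. Consider the Markov chain $T^{(0)},\dots,T^{(j)}$ with these kernels and an arbitrary starting point. Put $z_i=g(T^{(i)})/\gamma$. By Lemmas 1 and 5,

$$z_{i+1}=\frac12+\frac{z_i}{1+z_i}+o(1)\qquad\text{in }L^1 .$$

The limiting map takes values in $[1/2,3/2]$. On this interval it contracts towards $1$ by a factor at most $4/9$. Along any of its orbits,

$$\prod_{i<j}4(1+z_i)^{-2}\le C,\qquad\prod_{i<j}4(1+z_i)^{-3}\le C2^{-j}.$$

Iterating (21) therefore gives, with $C$ independent of $k$,

$$\begin{aligned}[Q_j\psi]_2&\le C\sup_{T^{(0)}}\mathbb E|\nabla^2\psi|(T^{(j)})+o(1)[\psi]_2,\\ \gamma[Q\psi]_3&\le C2^{-k}\gamma[\psi]_3+C\sum_{j<k}2^{j-k}[Q_j\psi]_2+o(1)\|\psi\|_\gamma .\end{aligned}\tag{23}$$

This proves the first assertion.

For the second, (13) and Lemma 5 give, for $j\ge1$ and each $i$,

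$$\mathbb E|g(T^{(j)})-\gamma|+\mathbb E|J_i(T^{(j)})|\le\gamma\big(C_i2^{-j}+o(1)\big).$$

Let $\operatorname{dist}$ be the $\ell^1$ distance between decreasingly ordered spectra. It equals the $L^1(0,1)$ distance between their counting functions $\#\{c:T_c>t\}$. If $p_i/\gamma\to m_i$ for all $i$, the measures $\gamma^{-1}\sum_cT_c\delta_{T_c}$ converge weakly. The normalized counting functions then converge pointwise, and their integrals $g/\gamma$ tend to the integral of the limit. By Scheffé's lemma, $\operatorname{dist}(T,T^\circ)/\gamma\to0$. Consequently there are numbers $\delta_j\le1$ with $\delta_j\to0$ such that

$$\sup_{T^{(0)}}\mathbb E\min\big(1,\operatorname{dist}(T^{(j)},T^\circ)/\gamma\big)\le\delta_j+o(1).$$

Take $\psi=\varphi-\varphi^+(T^\circ)g$. By Lemma 6, $\|\psi\|_\gamma\le2\|\varphi\|_\gamma$. The function $\psi^+$ vanishes at $T^\circ$ and is $[\varphi]_3$-Lipschitz for $\operatorname{dist}$. So (19) yields

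$$|\nabla^2\psi|(T)\le C\|\varphi\|_\gamma\big[\min(1,\operatorname{dist}(T,T^\circ)/\gamma)+1/\gamma\big].$$

Now (23) bounds $\|Q\psi\|_\gamma/\|\varphi\|_\gamma$ by $C(2^{-k}+\sum_{j\le k}2^{j-k}\delta_j)+o(1)$. This is at most $\delta+o(1)$ for large $k$.

For the last assertion, add $m=\lfloor\sqrt\gamma\rfloor$ ideal channels to $T^\circ$. Since $[Qg]_3\le C/\gamma$, the value of $Qg$ changes by $m\big((Qg)^+(T^\circ)+o(1)\big)$.

We compute this change in a second way. The function $H$ is 1-Lipschitz in each argument, so Lemma 1 gives $Qg=4^k\,\mathbb E\Phi(g)+O_k(1)$. Here $\Phi$ is the composition of the $k$ random maps $g\mapsto gg_b/(g+g_b)+g(T'')$. Its derivative lies in $[0,1]$, and equals $4^{-k}+o(1)$ in probability when $g=\gamma+O(m)$. The change is therefore $m(1+o(1))$. ∎

**Proposition 9.** *Consider two networks in admissible generations $N,N'$, with means $\gamma,\gamma'$ satisfying $|\gamma-\gamma'|\le1$. Let $n=\min(N,N')$. If $\gamma_{\min}$ is large enough, there are $C,\vartheta>0$ such that their laws satisfy*

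$$|\mu_N(\varphi)-\nu_{N'}(\varphi)|\le C\|\varphi\|_\gamma\big(|\gamma-\gamma'|+\gamma2^{-\vartheta n}\big),\qquad\varphi\in\mathcal F.\tag{24}$$

*For each integer $l\ge-n$, the same bound holds for $\mu_{N+l}-\nu_{N'+l}$, with $C$ depending on $l$ and on an upper bound for $\gamma$. These shifted generations need not be admissible.*

*Proof.* Align the two networks at their last generations, and go back $j\le n/4$ steps. Summing (17) gives

$$\gamma_{N-j}=\gamma+\tfrac\kappa3j+O(1+j/\gamma_{\min})\quad(\beta\ne2),\qquad\gamma_{N-j}^2=\gamma^2+\tfrac29j+O(1+j/\gamma_{\min})\quad(\beta=2).$$

For $\beta=4$, (17) also gives $n\le7\gamma$, so $\gamma_{N-j}\ge\gamma/2$. In all three classes the aligned means therefore have ratio $1+O(1/\gamma_{\min})$.

We choose $\delta$ small, then $k$ from Lemma 8, and finally $\gamma_{\min}$ and a lower bound for $n$ so large that all $o(1)$ terms are below $\delta$. Bounded $n$ is trivial, because $|\varphi(T)-\varphi(\emptyset)|\le[\varphi]_2\,g/2$.

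Divide the last steps into $I=\lfloor n/4k\rfloor$ blocks of length $k$. At the block ends $i=0,\dots,I$, let $\Delta_i$ be the absolute difference of the two means. Let $D_i$ be the supremum of $|\mu(\varphi)-\nu(\varphi)|$ over $\|\varphi\|_{\tilde\gamma}\le1$, where $\tilde\gamma$ is the current mean of the first network. Neighboring seminorms differ by a factor close to one.

In (20), split $\varphi$ into $\varphi^+(T^\circ)g$ and a remainder. Then make the same split for the function $Qg$ of the following block. Lemma 8 gives, for $i\ge1$,

$$D_i\le\Delta_i+\delta'D_{i-1},\qquad\Delta_i\le\tfrac32\Delta_{i+1}+\delta'D_{i-1}\quad(i<I),$$

with $\delta'=C\delta\le1/20$.

Put $D=\max_i2^{i-I}D_i$. Iterating the second inequality gives

$$2^{i-I}\Delta_i\le\Delta_I+2\delta'D\sum_{j\ge0}(3/4)^j=\Delta_I+8\delta'D .$$

The first inequality then gives $2^{i-I}D_i\le\Delta_I+D/2$ for $i\ge1$. Hence

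$$D\le2\Delta_I+2^{-I}D_0 .$$

Since $D_0\le C(\gamma+n)$, this proves (24).

The bound on $D$ also covers any fixed number of earlier block ends. From such a block end we move forward by (20) and the first part of Lemma 7. The required moments of $e_\ell^{-\alpha}$ stay bounded for any fixed number of steps, admissible or not. This follows from (18), since $H\le G/4$ and Lemma 1 show that each step increases $\|g\|_q$ by at most $C_q$. ∎

## V. Conductance distribution and scaling function

As reference bonds we use $\lfloor\gamma_0\rfloor$ ideal channels and one channel of transmission $\gamma_0-\lfloor\gamma_0\rfloor$. By (2), every $\gamma_N$ is then continuous in $\gamma_0$. Set $\gamma_*=5\gamma_{\min}$.

*Proof of Theorem 1.* Let $\beta=4$ and $\gamma_0\ge2\gamma_{\min}$. By (17) and induction, $\gamma_n\ge\gamma_0-C+n/7$. All generations are thus admissible, and summing (17) gives the stated growth.

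For $\gamma\ge\gamma_*$ and $N=\lfloor3\gamma\rfloor$, the intermediate value theorem provides a reference bond with $2\gamma_{\min}\le\gamma_0\le\gamma$ and $\gamma_N=\gamma$. Let $\mathsf P_\gamma$ be its law in generation $N$. Any network in the theorem has $n\le7\gamma_n$, so $\min(n,N)\ge n/3$ for $\gamma=\gamma_n$. Since $\|\varphi\|_\gamma\le C_\varphi\gamma$, (24) gives the result after reducing $\vartheta$.

Now let $\beta=1,2$ and $\gamma\ge2\gamma_{\min}$. For every $N$ there is an admissible reference network with $\gamma_N=\gamma$. To find it, start with a very large $\gamma_0$ and decrease it continuously. While generation $N$ is admissible and $\gamma_N\ge\gamma$, (17) gives $\gamma_j\ge\gamma-C>\gamma_{\min}$ for all $j\le N$. So $\gamma_N$ reaches $\gamma$ before admissibility can fail.

Fix $l\in\mathbb Z$ and let $N\to\infty$. The laws of $(p_j)$ in generation $N+l$ of these networks have bounded moments, and by Proposition 9 they are Cauchy on observables. They converge weakly, with moments, to a law $\mathsf P_{\gamma,l}$. Put $\mathsf P_\gamma=\mathsf P_{\gamma,0}$. Comparing an arbitrary network with the reference networks of the same mean, and letting $N\to\infty$ in (24), proves the theorem. ∎

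*Proof of Theorem 2.* By Proposition 9, $\mathsf P_{\gamma,l}(\varphi)$ is locally Lipschitz in $\gamma$. Define $F(\gamma)=\mathsf P_{\gamma,1}(g)$. Letting $n\to\infty$ in (17) gives the stated expansions. In particular $\gamma-1<F(\gamma)<\gamma$.

In generation $N+1$, the reference network for $\gamma$ has a mean that tends to $F(\gamma)$. Proposition 9 therefore gives

$$\mathsf P_{\gamma,l+1}=\mathsf P_{F(\gamma),l},\qquad\gamma\ge3\gamma_{\min}.\tag{25}$$

The case $l=-1$ shows that $F(\gamma)$ determines $\gamma$. Being continuous, injective and unbounded above, $F$ is strictly increasing on $[3\gamma_{\min},\infty)$.

The successive preimages of $\gamma_*$ tend to infinity, since $F$ has no fixed point. Map $[\gamma_*,F^{-1}(\gamma_*)]$ affinely and decreasingly onto $[1/2,1]$. The rule $s(F(\gamma))=2s(\gamma)$ extends this map to a decreasing homeomorphism $s:[\gamma_*,\infty)\to(0,1]$. By (25), the definition

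$$\mathsf Q_{2^ls(\gamma)}=\mathsf P_{\gamma,l}$$

is consistent. It yields a weakly continuous family with the stated means.

For a given bond, let $n_*$ be the generation just before the mean first falls below $\gamma_*$. By (17) it is finite, and $\gamma_{n_*}\le\gamma_*+C$. Put $\xi=2^{n_*}/s(\gamma_{n_*})$. Then $\mathsf Q_{L/\xi}=\mathsf P_{\gamma_{n_*},\,n-n_*}$, and $L/\xi\in I$ bounds $|n-n_*|$. Proposition 9 gives the error $C2^{-\vartheta n_*}\le C'\xi^{-\vartheta}$.

Finally, (17) shows that $\sum_{n\le n_*}\varepsilon_n$ is $O(\log\gamma_0)$ for $\beta=1$ and $O(\gamma_0)$ for $\beta=2$. Summing (17) up to $n_*$ gives the formulas for $\log_2\xi$. ∎

For $\beta=1,2$ the laws $\mathsf P_{\gamma,l}$ and the function $F$ do not depend on the reference bonds. The only choice is the parametrization of one period of $\log_2(L/\xi)$, as usual on a hierarchical lattice.

## VI. Comparison with known expansions

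The coefficients of Section III can be checked on a wire, which has one branch instead of two. The recursions become $\gamma\mapsto\gamma/2-\kappa/6$ and $V\mapsto V/8+7/(60\beta)$. For $\beta=2$ the mean receives the further term $-(V/4+1/60)/\gamma$. Their stationary corrections are the offset $-\kappa/3$, the variance $2/(15\beta)$ and, for $\beta=2$, the term $-1/(45\gamma)$. All three agree with the known values for disordered wires [2].

For $\beta=4$, the correction in (10) can be written as

$$\frac12\sum_{c\in a,\;c'\in b}\frac{T_cT_{c'}}{G^2}\big(T_c+T_{c'}-\langle T\rangle\big).$$

The terms $T_c+T_{c'}$ are the additional broadening found in [6], summed over channels. The term $\langle T\rangle$ does not appear there. It is small when weak channels carry most of $G$, but it must be kept in the network, where $\langle T\rangle$ is close to $2/3$. Together these terms produce the gain of $1/6$ per generation in Theorem 1.

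## VII. Conclusion

On the two-dimensional diamond lattice, a network with sufficiently large microscopic conductance forgets everything about its bonds except one real parameter. In the symplectic class it moves ever deeper into the Ericson regime along a one-parameter family. In the orthogonal and unitary classes its mean conductance falls to order one along a universal trajectory, which continues to describe the distribution at every fixed multiple of $\xi$.

We have not treated Euclidean lattices, the symplectic critical point, or the behavior of $\mathsf Q_s$ as $s\to\infty$.
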